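# The Minimax Separation for Estimating the Number of Components in Mixtures with Independent Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Stepwise Goodness-of-Fit (StGoF) method was recently extended to mixtures with sub-exponential noise, under a separation much larger than $\sigma\sqrt n$. We determine how far the tail condition and the separation condition can be relaxed together. Suppose that the $n\times p$ noise matrix has independent, centered, possibly non-identically distributed entries whose $q$-th absolute moments are at most $\sigma^q$, where $1\le q\le2$. Suppose also that each of a fixed number $K\ge 2$ of clusters holds a fixed fraction of the sample. For large $n$ and every $p$, the minimax separation for estimating $K$ has order

$$\sigma\Big\{1+p^{\frac1q-\frac12}\big(\sqrt{p/n}+n^{-\frac1{2K-2}}\big)^{1-\frac1q}\Big\}.$$

The lower bound uses rescaled sparse bipartite networks. The matching estimator uses $\sigma$, $q$ and a lower bound on the cluster fractions, and is not claimed to be computationally efficient. When $p\asymp n$, a separation of order $\sigma\sqrt n$ is exactly what a first moment alone requires. When $1<q<2$, the exponent can depend on $K$, and the components can sometimes be counted at a polynomially smaller separation than clustering requires.

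**Keywords:** Mixture Models, Order Estimation, Infinite Variance, Minimax Lower Bounds.

## 1 Introduction

The number of components of a finite mixture, also called its order, cannot be recovered when two components are too close together. A basic question is therefore how large the minimum distance $\Delta$ between the centers must be, given $n$ observations in dimension $p$ and a noise level $\sigma$.

For Gaussian noise with known covariance, this question is well understood. Qing (2026) gives a sufficient separation for singular value thresholding. Gassiat and Naulet (2026) show that, for a fixed order $K$ and $p\lesssim n$, the critical separation is $\sigma\{(p/n)^{1/4}+n^{-1/(4K-4)}\}$; see also Liu and Zhang (2026). These results parallel the rates for estimating the mixing measure (Heinrich and Kahn (2018); Wu and Yang (2020); Doss et al. (2023)), and they use the known noise law.

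When the noise law is unknown, independence between coordinates can take its place. Kwon and Mbakop (2021) estimate the order as the rank of an operator, and Gordon et al. (2023) identify mixtures from multilinear moments. Dasgupta et al. (2005) and Chaudhuri and Rao (2008b) cluster product mixtures with possibly infinite variance, under separation and spread conditions on the coordinatewise medians. All four works take the observations within a component to be identically distributed. Other results on heavy-tailed clustering include Diakonikolas et al. (2023) and Jana et al. (2024). To our knowledge, the minimax separation between means for estimating the order has not been determined under infinite variance.

Our starting point is the extension by Anonymous (n.d.) of the StGoF method of Jin et al. (2023) from networks to mixtures. Its model is unusually permissive, since every noise entry may have its own law. Its consistency theorems assume sub-exponential tails, $\Delta/(\sigma\sqrt n)\to\infty$, $p=O(n)$, bounded center coordinates, and a lower bound on the $K$-th singular value of the signal matrix. That paper is motivated by heavy-tailed data and suggests that its framework reaches beyond sub-exponential noise. We find the limit of any such extension under a moment bound.

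For a fixed number of balanced clusters, our contributions are as follows.

- We prove a lower bound on the separation for every $q\in[1,2]$ and every dimension. It has three terms. One of them has an exponent that depends on $K$, and it can dominate only when $q<2$.
- We attain this bound up to a constant, without logarithmic loss. The estimator needs no bound on the centers, no singular value condition, and no relation between $p$ and $n$.
- For $1<q<2$ and $1\ll p\ll n$, we show that the order can be estimated at separations where no clustering method beats random guessing in the worst case. An argument through exact recovery, as used for StGoF, therefore cannot reach the optimal separation.

**Organization.** Section 2 describes the model and the estimator. Section 3 states the results, Section 4 illustrates the rate, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

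**Notation.** We write $q'=q/(q-1)$ for $q>1$, and $\|\cdot\|_s$ for the $\ell_s$ norm. The trimmed norm $\|u\|_{q',r}$ is the $\ell_{q'}$ norm of $u$ after its $r$ largest coordinates in magnitude are set to zero. Distances to subspaces are taken in $\ell_{q'}$. For a vector $y$, $|y|$ is its maximum norm. Constants never depend on $n$, $p$, $\sigma$, the centers or the noise laws.

## 2 Model and Methodology

We observe

$$X_i=\theta_{z_i}+\epsilon_i\in\mathbb R^p,\qquad i=1,\dots,n,$$

with distinct centers $\theta_1,\dots,\theta_K$ and deterministic labels $z_i$. Put $\mathcal C_k=\{i:z_i=k\}$ and $\Delta=\min_{k\ne l}\|\theta_k-\theta_l\|_2$, with $\Delta=\infty$ if $K=1$.

**Assumption 1.** *The entries $\epsilon_{ij}$ are independent, with $\mathbb E\epsilon_{ij}=0$ and $\mathbb E|\epsilon_{ij}|^q\le\sigma^q$ for a given $q\in[1,2]$.*

**Assumption 2.** *Every cluster satisfies $|\mathcal C_k|\ge\alpha_0n$, for a given $\alpha_0\in(0,1/2]$.*

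Thus $K\le\bar K:=\lfloor1/\alpha_0\rfloor$. Let $\mathcal M(K,\delta)$ be the set of such models with $K$ components and $\Delta\ge\delta$. For $K\ge2$ define

$$\lambda_K=\sqrt{p/n}+n^{-1/(2K-2)},\qquad \rho_K=1+p^{1/q-1/2}\lambda_K^{1-1/q}.$$

**Remark 1.** *This is the model of Anonymous (n.d.), with a moment bound in place of the sub-exponential bound. In that paper, bounded center coordinates and $p=O(n)$ force $\Delta=O(\sqrt n)$. For fixed $\sigma$ this conflicts with its separation condition, so our comparisons refer to the separation condition taken alone.*

We now describe the estimator, after rescaling so that $\sigma=1$. Fix an error level $\eta\in(0,1/2)$ and set

$$\alpha=\frac{\alpha_0}4,\quad \gamma=\frac{\alpha}{16\bar K^2},\quad r_0=(12\bar K^2)^{2\bar K},\quad r=2r_0+\bar K,\quad L=\Big\lceil\frac{5\bar K^2r^2}{\eta}\Big\rceil,\quad R=2L.$$

The constants $c_0,C_1,\dots,C_6$ below depend only on $(q,\alpha_0,\eta)$ and are chosen in the proofs. When $q>1$ and $p\le c_0n$, the procedure has four steps.

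**(a) Splitting.** Assign the rows independently and uniformly to three folds $I_1,I_2,I_3$. Assign the columns independently and uniformly to $L$ blocks. A subscript $b$ denotes restriction to block $b$.

**(b) Dimension reduction.** Divide $I_1$ at random into $G=C_1p$ batches of size $s=\lfloor|I_1|/G\rfloor$, leaving any remainder unassigned. Put $\kappa=(p/n)^{1/q'}$. Call a subspace $V$ of dimension at most $\bar K$ *admissible* if the following hold for all $v,w\in V^\perp$ of unit $\ell_q$ norm:

- at most $\gamma|I_1|$ rows of $I_1$ have $|\langle v,X_i\rangle|>C_2$;
- if $v$ and $w$ have disjoint supports, at most $\gamma G$ batches $g$ have $|s^{-1}\sum_{i\in g}\langle v,X_i\rangle\langle w,X_i\rangle|>C_2\kappa$.

Choose an admissible $V$, or output $1$ if there is none. For each block choose vectors $v_{b1},\dots,v_{b\bar K}$ supported on it, of $\ell_q$ norm at most one, such that

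$$\max_j|\langle v_{bj},x\rangle|\ge\|x\|_{q'}/\bar K\qquad\text{for all }x\in V_b.\tag{1}$$

Define $T_bx=(2\bar K)^{-1}(\langle v_{bj},x\rangle)_{j\le\bar K}$ and $Y_i=(T_bX_i)_{b\le L}\in(\mathbb R^{\bar K})^L$.

**(c) Goodness-of-fit.** Draw $C_3$ *anchors* uniformly with replacement from $\{Y_i:i\in I_2\}$. For an anchor $a$ and a set $J$ of blocks, define

$$\psi(y)=\prod_{b\in J}\mathbf 1\{|y_b-a_b|\le2R\},\qquad \omega(y)=\prod_{b\in J}\min\Big\{1,\frac{4R}{|y_b-a_b|}\Big\}.$$

Let $\mathcal P_J$ be the space of polynomials in $(y_b)_{b\notin J}$ that are affine in each block. For $f\in\mathcal P_J$, let $\|f\|_x$ be the sum of the absolute values of the coefficients of $y\mapsto f(x+y)$. For a finite nonempty set $S\subset(\mathbb R^{\bar K})^L$ of candidate centers, put $N_S(f)=\max_{x\in S}\omega(x)\|f\|_x$. We say that $S$ *fits* if

$$\frac1{|I_3|}\sum_{i\in I_3}\psi(Y_i)f(Y_i)\le\max_{x\in S}\omega(x)|f(x)|+C_4n^{-1/q'}N_S(f)\tag{2}$$

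for all $a$, $J$ and $f\in\mathcal P_J$. Accept the order $m$ if some set of at most $m$ points fits.

**(d) Termination.** Try $m=1,2,\dots,\bar K$ in turn. The estimate $\widehat K$ is the first accepted order, or $\bar K$ if none is accepted.

When $q=1$ or $p>c_0n$, we skip (a) and (b) and replace (c) by the following step.

**(c′) Kernel goodness-of-fit.** Put

$$p_*=\min\{p,\sqrt{np}\},\qquad M=(C_5p_*)^{1/q},\qquad \tau^2=pM^{2-2q}+M^{2-q}(1+\sqrt{p/n}),$$

and let $H_{il}=M^2\sum_j\exp\{-(X_{ij}-X_{lj})^2/(2M^2)\}$. Call a set of rows *homogeneous* if $h^THh'\le C_6n^2\tau^2$ whenever $h,h'\in\{0,\pm1\}^n$ each sum to zero and have disjoint supports inside the set. Accept $m$ if the rows can be partitioned into at most $m$ homogeneous sets.

**Remark 2.** *Several ingredients have precedents. Random splitting of coordinates and bounded embeddings of heavy-tailed data appear in Chaudhuri and Rao (2008a, 2008b). Step (b) uses median-of-means with a VC bound, as in Depersin (2020). Step (c) combines multilinear moments (Gordon et al. (2023)) with polynomial interpolation (Wu and Yang (2020); Gassiat and Naulet (2026)). The windows $\psi$ control distant clusters, which heavy tails prevent us from removing exactly. Our analysis of (c′) uses the cut norm, as Guédon and Vershynin (2016) do for sparse networks.*

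## 3 Theoretical Guarantee

We begin with the limit that applies to every method.

**Theorem 1 (Lower bound).** *Fix $q\in[1,2]$, $K\ge2$, $\alpha_0<1/K$ and $\eta\in(0,1/2)$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $p\ge1$, every possibly randomized estimator of the order is wrong with probability at least $1/2-\eta$ under some model in*

$$\mathcal M(K-1,c\sigma\rho_K)\cup\mathcal M(K,c\sigma\rho_K).$$

*This remains true if we require $|\theta_{kj}|\le\sigma$ and identically distributed rows within each cluster.*

The procedure of Section 2 attains this limit.

**Theorem 2 (Upper bound).** *Fix $q\in[1,2]$, $\alpha_0$ and $\eta$. There are $A$ and $n_0$ such that, for all $n\ge n_0$ and $p\ge1$, every model obeying Assumptions 1 and 2 satisfies $\mathbb P(\widehat K\le K)\ge1-\eta$. If in addition $K\ge2$ and $\Delta\ge A\sigma\rho_K$, then $\mathbb P(\widehat K=K)\ge1-\eta$.*

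Letting $\eta$ decrease slowly, we obtain uniformly consistent estimation over $\bigcup_{m\le K}\mathcal M(m,\delta)$ when $\delta/(\sigma\rho_K)\to\infty$. For $\alpha_0<1/K$, Theorem 1 rules this out when $\delta/(\sigma\rho_K)\to0$.

The constant term in $\rho_K$ comes from centers that differ in only a few coordinates. It disappears when the separation survives trimming.

**Theorem 3 (Trimmed separation).** *Fix $q\in(1,2]$, $\alpha_0$ and $\eta$. There are $A_1$ and $n_0$ with the following property. Let $n\ge n_0$ and $p\le c_0n$, and let Assumptions 1 and 2 hold with $K\ge2$. Suppose that every difference $u=\theta_k-\theta_l$, $k\ne l$, satisfies*

$$\|u\|_{q'}\ge A_1\sigma\qquad\text{or}\qquad\|u\|_{q',r}\ge A_1\sigma\lambda_K^{1/q'}.$$

*Then $\mathbb P(\widehat K=K)\ge1-\eta$.*

For $q=2$, the second condition has the order of the Gaussian rate $\sigma\{(p/n)^{1/4}+n^{-1/(4K-4)}\}$. That rate therefore extends to unknown, non-identically distributed noise of bounded variance, provided the separation is measured after deleting a bounded number of coordinates.

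Finally, we compare counting with clustering.

**Proposition 1.** *Fix $q,K,\alpha_0,\eta$ as in Theorem 1. There is $c>0$ such that the following holds for large $n$ and all $p$. For every estimator $\widehat z\in\{1,\dots,K\}^n$, there is a model in $\mathcal M(K,c\sigma p^{1/q-1/2})$ under which the expected fraction of correct labels, after the best relabeling, is at most $1/K+\eta$.*

If $1<q<2$, $p\to\infty$ and $p/n\to0$, then $\rho_K=o(p^{1/q-1/2})$. In this range counting is strictly easier than clustering.

## 4 Illustrations

### 4.1 Proportional Dimension

When $p\asymp n$, the minimax separation is $\sigma n^{1/q-1/2}$. It falls from $\sigma\sqrt n$ at $q=1$ to $\sigma$ at $q=2$.

Lighter tails bring no further gain in any dimension. For $q=2$ we have $\rho_K\asymp1+(p/n)^{1/4}$, and the lower bound persists for uniformly sub-exponential noise (Remark 3).

### 4.2 Dependence on the Order

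If $p\asymp n^x$, then $\rho_K\asymp n^e$, where

$$e=\frac1{2q}\max\Big\{0,\ (2-q)x-\frac{q-1}{K-1},\ x-(q-1)\Big\}.$$

For $1<q<2$, the middle term strictly dominates exactly when

$$\frac{q-1}{(2-q)(K-1)}<x<\frac{K-2}{K-1}.$$

This interval is nonempty if and only if $q<2-1/(K-1)$. For example, $q=4/3$ and $p\asymp\sqrt n$ give the following orders, in units of $\sigma$.

| $K$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Minimax separation for counting | $n^{1/16}$ | $n^{1/16}$ | $n^{1/12}$ | $n^{3/32}$ |
| Lower bound for clustering | $n^{1/8}$ | $n^{1/8}$ | $n^{1/8}$ | $n^{1/8}$ |

## 5 Discussion

### 5.1 The Least Favorable Noise

Under a weak moment bound, a mean can be carried by rare large values. The data then amount to a sparse bipartite network, and the two nonconstant terms of $\rho_K$ reflect two obstacles in that network. If the edge density is far below $(np)^{-1/2}$, an unknown block structure cannot be detected. If no row is likely to have $2K-2$ edges, the data reveal too few moments to distinguish $K$ components from $K-1$.

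### 5.2 Limitations

The centers are defined as means, and the lower bound uses asymmetric noise whose law depends on the cluster. It does not cover symmetric noise, or a single noise law shared by all clusters.

The estimator involves nonconvex or exhaustive search, and its constants are very large. Its purpose is to show that the lower bound is sharp. We do not address polynomial-time attainability, growing $K$, or adaptation to unknown $\sigma$ and $q$.

## References

Anonymous (n.d.). A stepwise goodness-of-fit method for estimating the number of components in sub-exponential mixtures. Manuscript.

Chaudhuri, K. and Rao, S. (2008a). Learning mixtures of product distributions using correlations and independence. *COLT*.

Chaudhuri, K. and Rao, S. (2008b). Beyond Gaussians: Spectral methods for learning mixtures of heavy-tailed product distributions. *COLT*.

Dasgupta, A., Hopcroft, J., Kleinberg, J., and Sandler, M. (2005). On learning mixtures of heavy-tailed distributions. *FOCS*.

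Depersin, J. (2020). Robust subgaussian estimation with VC-dimension. arXiv:2004.11734.

Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *The Annals of Statistics*, 44:2695–2725.

Diakonikolas, I., Kane, D. M., Lee, J. C. H., and Pittas, T. (2023). Clustering mixtures of bounded covariance distributions under optimal separation. arXiv:2312.11769.

Doss, N., Wu, Y., Yang, P., and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *The Annals of Statistics*, 51:62–95.

Florescu, L. and Perkins, W. (2016). Spectral thresholds in the bipartite stochastic block model. *COLT*.

Gassiat, É. and Naulet, Z. (2026). Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148.

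Gordon, S. L., Jahn, E., Mazaheri, B., Rabani, Y., and Schulman, L. J. (2023). Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. arXiv:2309.13993.

Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 165:1025–1049.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *The Annals of Statistics*, 46:2844–2870.

Jana, S., Fan, J., and Kulkarni, S. (2024). A provable initialization and robust clustering method for general mixture models. arXiv:2401.05574.

Jin, J., Ke, Z. T., Luo, S., and Wang, M. (2023). Optimal estimation of the number of network communities. *Journal of the American Statistical Association*, 118:2101–2116.

Kwon, C. and Mbakop, E. (2021). Estimation of the number of components of nonparametric multivariate finite mixture models. *The Annals of Statistics*, 49:2178–2205.

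Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liu, X. and Zhang, H. (2026). Model selection and parameter estimation for multidimensional Gaussian mixture models with a common covariance matrix. arXiv:2603.19657.

Qing, H. (2026). Fast estimation of Gaussian mixture components via centering and singular value thresholding. arXiv:2604.19091.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *The Annals of Mathematical Statistics*, 36:299–303.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics*, 48:1981–2007.

# Supplementary Material

Throughout, $\sigma=1$ and $n$ is large. Besides standard symmetrization and contraction inequalities, we use three published facts.

- **Von Bahr and Esseen (1965).** Independent centered variables satisfy $\mathbb E|\sum\xi_i|^q\le2\sum\mathbb E|\xi_i|^q$ for $1\le q\le2$. In particular,
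$$\mathbb E|\langle v,\epsilon_i\rangle|^q\le2\|v\|_q^q.\tag{S.1}$$
- **Auerbach's lemma.** Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Applying this to $V_b$, extending the functionals by Hahn–Banach and padding with zeros gives the vectors in (1).
- **Warren's bound** (in the form of Goldberg and Jerrum (1995)). If $m\ge k$, then $m$ real polynomials of degree at most $d$ in $k$ variables have at most $(8edm/k)^k$ sign patterns in $\{-,0,+\}^m$.

The selections in step (b) can be made measurably, by definable choice in the real exponential field.

## S.1 Proofs of Theorem 1 and Proposition 1

We place the mean on rare large values, as in lower bounds for heavy-tailed mean estimation (Devroye et al. (2016)). Given $0<\nu\le1/6$ and numbers $t_{kj}\in[0,3]$, let

$$X_{ij}=(6\nu)^{-1/q}U_{ij},\qquad U_{ij}\sim\mathrm{Bernoulli}(\nu t_{z_ij})\ \text{ independently}.$$

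Since $\mathbb E|U_{ij}-\mathbb EU_{ij}|^q\le\mathbb E|U_{ij}-\mathbb EU_{ij}|\le6\nu$, Assumption 1 holds. Rows in one cluster are identically distributed, and

$$\theta_{kj}=6^{-1/q}\nu^{1-1/q}t_{kj}\in[0,1/2].\tag{S.2}$$

Each construction below gives a prior on models of order $K-1$ and a prior on models of order $K$. The labels are independent, and each cluster has probability at least $1/K>\alpha_0$. Assumption 2 therefore fails with prior probability $o(1)$, uniformly in $p$.

Suppose the two marginal laws of the data are within total variation $\eta$. Then any estimator has average error at least $(1-\eta)/2$. Hence it has error at least $1/2-\eta$ under some model obeying Assumption 2. Since

$$\rho_K\le3\max\Big\{1,\ p^{\frac1q-\frac12}n^{-\frac{1-1/q}{2K-2}},\ p^{\frac1q-\frac12}(p/n)^{\frac{1-1/q}2}\Big\},$$

it suffices to give one construction for each term.

The first two constructions use moment matching, as in Wu and Yang (2020) and Gassiat and Naulet (2026). Define

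$$x_{m,k}=2+\cos\frac{(2k-1)\pi}{2m}\in[1,3],\qquad k=1,\dots,m.$$

Gauss–Chebyshev quadrature gives $m^{-1}\sum_kx_{m,k}^d=\pi^{-1}\int_0^\pi(2+\cos\varphi)^d\,d\varphi$ for $d\le2m-1$. Thus the uniform laws on the nodes for $m=K-1$ and $m=K$ share their moments up to degree $2K-3$. The gaps between nodes depend only on $K$.

**First term.** For $m\in\{K-1,K\}$ use uniform labels on $\{1,\dots,m\}$. Take $\nu=1/6$, $t_{k1}=x_{m,k}$, and $t_{kj}=0$ for $j>1$. Both sets of nodes have mean 2, so the two laws of the data coincide. By (S.2), the separations are bounded below by a constant.

**Second term.** With the same labels, take $t_{kj}=x_{m,k}$ in every column. Put $\nu=c_1n^{-1/(2K-2)}/p$ with $c_1\le1/12$. Given its node $x$, a row of $U$ has law

$$\{\delta_0+\nu x(\delta_1-\delta_0)\}^{\otimes p}=\sum_{Q\subset\{1,\dots,p\}}(\nu x)^{|Q|}(\delta_1-\delta_0)^{\otimes Q}\otimes\delta_0^{\otimes Q^c},$$

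where $\delta_0,\delta_1$ are point masses. After averaging over $x$, the terms with $|Q|\le2K-3$ agree under the two priors. The total variation between the row laws is therefore at most

$$\frac12\sum_{d\ge2K-2}\binom pd(6\nu)^d\le(6p\nu)^{2K-2}.$$

For $n$ independent rows it is at most $(6c_1)^{2K-2}$, which is below $\eta$ for small $c_1$. The separations have order $\sqrt p\,\nu^{1-1/q}$, which is the second term.

**Third term.** We use a bipartite block model below its detection threshold; compare Florescu and Perkins (2016). Put $\nu=c_1/\sqrt{np}$. Draw uniform labels in $\{1,\dots,K\}$ and uniform signs $v\in\{\pm1\}^p$. For order $K$ set

$$t_{1j}=1+v_j/2,\qquad t_{2j}=1-v_j/2,\qquad t_{kj}=2+k/K\quad(k\ge3).$$

For order $K-1$, merge the first two clusters and give them $t=1$. The separations are at least a constant times $\sqrt p\,\nu^{1-1/q}$, which is the third term.

Condition on the merged labels, which have the same law under both priors. Only the $n'\le n$ merged rows distinguish the hypotheses. Encode their original labels by signs $s_i$, and let $(s',v')$ be an independent copy of $(s,v)$. With $\beta=\nu/\{4(1-\nu)\}\le\nu$, the second moment of the likelihood ratio is

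$$\mathbb E\prod_{i,j}(1+\beta s_is_i'v_jv_j')\le\mathbb Ee^{\beta\langle s,s'\rangle\langle v,v'\rangle}\le\mathbb Ee^{\beta^2p\langle s,s'\rangle^2/2}.$$

For an independent standard normal $g$, the last expression equals

$$\mathbb Ee^{\beta\sqrt p\,g\langle s,s'\rangle}\le\mathbb Ee^{\beta^2npg^2/2}\le(1-c_1^2)^{-1/2}.$$

The total variation is thus below $\eta$ for small $c_1$. This proves Theorem 1. $\square$

**Remark 3.** *For $q=2$, only the first and third terms matter. The first construction has bounded noise. In the third we may use $N(\sqrt\nu\,t_{z_ij},1)$ entries instead. The second moment is then $\mathbb Ee^{\beta\langle s,s'\rangle\langle v,v'\rangle}$ with $\beta=\nu/4$, and the same bound applies. So the lower bound also holds for uniformly sub-exponential noise.*

For Proposition 1, use the second construction with $m=K$ and $\nu=c_1/p$. Its separation has order $p^{1/q-1/2}$. Under every label, a row is zero with probability in $[1-3c_1,1]$. The posterior probability of any label at a zero row is therefore at most $1/\{K(1-3c_1)\}$.

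Given the data, the labels are independent. For each of the $K!$ relabelings, the fraction of correct labels thus has conditional variance at most $1/n$. Its maximum over relabelings has expectation at most

$$3c_1+\frac1{K(1-3c_1)}+K!\,n^{-1/2}.$$

Take $c_1$ small, and discard the label vectors violating Assumption 2, which have prior probability $o(1)$. $\square$

## S.2 Proofs of Theorems 2 and 3

We use four lemmas, proved in the following sections. The first concerns the random blocks.

**Lemma S.1.** *Let $q>1$ and fix $u\in\mathbb R^p$. With probability at least $1-r^2/L$, at least $r$ blocks satisfy $\|u_b\|_{q'}\ge\|u\|_{q',r}/(rL)$.*

In the next two lemmas, $q>1$ and $p\le c_0n$. We condition on step (a) and assume that every cluster has at least $\alpha n$ rows in every fold. By Chebyshev's inequality, this has probability at least $1-\eta/5$.

**Lemma S.2.** *There are choices of $c_0,C_1,C_2$ and a constant $\Lambda$ such that, with probability at least $1-\eta/5$, an admissible subspace exists and every admissible $V$ satisfies:*

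*(i) $\max_k\operatorname{dist}(\theta_k,V)\le\Lambda$;*

*(ii) $\max_k\operatorname{dist}(\theta_{kb},V_b)\le\Lambda\sqrt\kappa$ for all but at most $K$ blocks $b$.*

Now condition also on step (b), and let $t_k=(T_b\theta_k)_{b\le L}$ be the reduced centers.

**Lemma S.3.** *There are choices of $C_3,C_4$ and a constant $D$ such that both statements below hold with probability at least $1-2\eta/5$.*

*(i) The set $S^*=\{t_1,\dots,t_K\}$ fits.*

*(ii) Let $K\ge2$ and $\delta=Dn^{-1/\{q'(2K-2)\}}$. Suppose that each pair $k\ne l$ has $|t_{kb}-t_{lb}|\ge2D$ in some block, or $|t_{kb}-t_{lb}|\ge2\delta$ in at least $2r_0$ blocks. Then no set of fewer than $K$ points fits.*

The last lemma covers step (c′), for all $q\in[1,2]$ and all $p$.

**Lemma S.4.** *There are choices of $C_5,C_6$ and a constant $C$ such that, with probability at least $1-\eta$, step (c′) accepts $K$. On the same event it accepts no smaller order, provided that*

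$$\Delta\ge Cp^{1/q-1/2}\max\{1,\sqrt{p/n}\}^{1-1/q}.$$

*Proof of Theorem 3.* Apply Lemma S.1 to every difference of centers. By the choice of $L$, the total failure probability is at most $\eta/5$. This event, the event on the folds, and those of Lemmas S.2 and S.3 hold together with probability at least $1-\eta$.

Applying (1) to the point of $V_b$ nearest to $u_b$ gives

$$2\bar K|T_bu|\ge\|u_b\|_{q'}/\bar K-2\operatorname{dist}(u_b,V_b).\tag{S.3}$$

Take $A_1=rL\bar K(4\Lambda+4\bar KD)$, and let $u=\theta_k-\theta_l$.

If $\|u\|_{q'}\ge A_1$, some block has $\|u_b\|_{q'}\ge A_1/L$. Lemma S.2(i) gives $\operatorname{dist}(u_b,V_b)\le2\Lambda$, so (S.3) yields $|T_bu|\ge2D$.

Otherwise $\|u\|_{q',r}\ge A_1\lambda_K^{1/q'}$, and at least $r$ blocks have $\|u_b\|_{q'}\ge A_1\lambda_K^{1/q'}/(rL)$. At least $r-K\ge2r_0$ of them satisfy the bound in Lemma S.2(ii). Since $\sqrt\kappa\le\lambda_K^{1/q'}$, (S.3) gives $|T_bu|\ge2D\lambda_K^{1/q'}\ge2\delta$ in those blocks.

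Lemma S.3 now gives $\widehat K=K$. $\square$

*Proof of Theorem 2.* If $q=1$ or $p>c_0n$, the separation in Lemma S.4 is at most a constant times $\rho_K$, and both claims follow.

Suppose that $q>1$ and $p\le c_0n$. The first claim follows from Lemma S.3(i). For the second, take $A\ge\sqrt rA_1$, and consider a difference $u$ with $\|u\|_2\ge A\rho_K$ and $\|u\|_{q'}<A_1$.

The $r$ largest coordinates of $u$ have Euclidean norm at most $\sqrt rA_1\le A$. The remaining ones therefore have Euclidean norm at least $Ap^{1/q-1/2}\lambda_K^{1/q'}$. Hölder's inequality, in the form $\|x\|_2\le p^{1/q-1/2}\|x\|_{q'}$, gives $\|u\|_{q',r}\ge A\lambda_K^{1/q'}$. Hence Theorem 3 applies. $\square$

## S.3 Proof of Lemma S.1

We may assume $\|u\|_{q',r}>0$. Sort the numbers $|u_j|^{q'}$ in decreasing order and deal them cyclically into $r$ piles. Each number is at least the average of itself and the next $r-1$ numbers, with zeros appended if needed. Every pile therefore has total at least $\|u\|_{q',r}^{q'}/r$.

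For each pile, select the block receiving the largest part of its total, breaking ties uniformly at random. That block receives at least a fraction $1/L$ of the total. The selected blocks are independent and uniform, so they are distinct with probability at least $1-r^2/L$. Each of them satisfies

$$\|u_b\|_{q'}\ge(rL)^{-1/q'}\|u\|_{q',r}\ge\|u\|_{q',r}/(rL).\qquad\square$$

## S.4 Proof of Lemma S.2

We first record a uniform counting bound. Let $Q_1,\dots,Q_N$ be independent random polynomials of degree at most two on $\mathbb R^{2p}$, with $N\ge p$. Suppose that $\mathbb P(|Q_i(x)|>t)\le\gamma/2$ for all $i$ and all $x$ in a set $\mathcal X$.

By Warren's bound applied to $Q_i\pm t$, the vector $(\mathbf 1\{|Q_i(x)|>t\})_i$ takes at most $(16eN/p)^{2p}$ values. Symmetrization and the maximal inequality for Rademacher sums then give

$$\mathbb E\Big(\sup_{x\in\mathcal X}\frac{\#\{i:|Q_i(x)|>t\}}N-\frac\gamma2\Big)_+\le C\sqrt{\frac pN\log\frac{16eN}p}.$$

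If $N/p$ exceeds a sufficiently large constant, the supremum is thus at most $\gamma$ with probability as close to one as we wish.

For $v,w$ of unit $\ell_q$ norm and a batch $g$, consider

$$\langle v,\epsilon_i\rangle,\qquad e_{gk}(v)=\frac1s\sum_{i\in g\cap\mathcal C_k}\langle v,\epsilon_i\rangle,\qquad e_g(v,w)=\frac1s\sum_{i\in g}\langle v,\epsilon_i\rangle\langle w,\epsilon_i\rangle.$$

In the last expression we require disjoint supports, so that the two factors are independent and centered. By (S.1) and the von Bahr–Esseen inequality, the three $q$-th absolute moments are at most $2$, $4s^{1-q}$ and $8s^{1-q}$.

Choose the integer $C_1$ large, and then $c_0\le1$ small. Then $s\ge\alpha n/(2C_1p)$, so $s^{1-q}\le C\kappa^q$. For $C_2$ large, Markov's inequality and the counting bound show that the following hold with probability at least $1-\eta/10$, simultaneously for all such $v,w$ and all $k$:

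1. At most $\gamma|I_1|$ rows of $I_1$ have $|\langle v,\epsilon_i\rangle|>C_2$.
2. At most $\gamma G$ batches have $|e_{gk}(v)|>C_2\kappa$.
3. At most $\gamma G$ batches have $|e_g(v,w)|>C_2\kappa$.

Call a batch balanced if each cluster makes up at least a fraction $\alpha/2$ of it. By Chebyshev's inequality for sampling without replacement, a batch is unbalanced with probability at most $\bar K/(\alpha^2s)$. For $c_0$ small, at least half of the batches are therefore balanced with probability at least $1-\eta/10$. We work on both events.

By statements 1 and 3, the span of the true centers is admissible. Let $V$ be any admissible subspace.

*Part (i).* Take $v\perp V$ with $\|v\|_q=1$. Since $2\gamma<\alpha$, some row of $\mathcal C_k\cap I_1$ has both $|\langle v,X_i\rangle|\le C_2$ and $|\langle v,\epsilon_i\rangle|\le C_2$. Hence $|\langle v,\theta_k\rangle|\le2C_2$. By duality, $\operatorname{dist}(\theta_k,V)\le2C_2$.

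*Part (ii).* Suppose that $K+1$ blocks violate the bound. By duality within each block, there are disjointly supported $v_0,\dots,v_K\in V^\perp$ with $\|v_j\|_q=1$ and $\max_k|\langle v_j,\theta_k\rangle|>\Lambda\sqrt\kappa$.

For these vectors, admissibility and statements 2 and 3 exclude at most $2K(K+1)\gamma G\le G/4$ batches in total. Fix a balanced batch $g$ that is not excluded. Let $\pi_k$ be its cluster fractions, and put $y_j=(\sqrt{\pi_k}\langle v_j,\theta_k\rangle)_{k\le K}\in\mathbb R^K$. For $j\ne l$,

$$\frac1s\sum_{i\in g}\langle v_j,X_i\rangle\langle v_l,X_i\rangle=\langle y_j,y_l\rangle+\sum_k\big\{\langle v_j,\theta_k\rangle e_{gk}(v_l)+\langle v_l,\theta_k\rangle e_{gk}(v_j)\big\}+e_g(v_j,v_l).$$

The left side and all the noise averages are at most $C_2\kappa$ in absolute value. Since $\pi_k\ge\alpha/2$, we obtain

$$|\langle y_j,y_l\rangle|\le C\kappa(1+\|y_j\|_2+\|y_l\|_2),\qquad\|y_j\|_2\ge\Lambda\sqrt{\alpha\kappa/2}.$$

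As $\kappa\le1$, the cosine between any two of these vectors is at most $C(\Lambda^{-2}+\Lambda^{-1})$ in absolute value. For large $\Lambda$ this is below $1/\bar K$. The normalized Gram matrix is then strictly diagonally dominant. This makes $y_0,\dots,y_K$ linearly independent in $\mathbb R^K$, a contradiction. $\square$

## S.5 Proof of Lemma S.3

For $i\notin I_1$, write $Y_i=t_{z_i}+\xi_i$. The blocks $\xi_{ib}$ are independent and centered. By (S.1),

$$\mathbb E|\xi_{ib}|^q\le(2\bar K)^{-q}\cdot2\bar K\le1.$$

In particular, $\mathbb P(\max_b|\xi_{ib}|\le R)\ge1-L/R^q\ge1/2$.

**Anchors.** With probability tending to one, each cluster has at least $\alpha n/4$ rows in $I_2$ with $\max_b|\xi_{ib}|\le R$. Each draw then hits such a row of a given cluster with probability at least $\alpha/4$. For $C_3$ large, with probability at least $1-\eta/5$,

$$\text{every }t_k\text{ has an anchor }a\text{ with }\max_b|a_b-t_{kb}|\le R.\tag{S.4}$$

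We condition on the anchors from now on.

**Concentration.** Fix $a$ and $J$. Let $i\in I_3$ and $t=t_{z_i}$. If $|t_b-a_b|>4R$, then $|Y_{ib}-a_b|\le2R$ forces $|\xi_{ib}|\ge|t_b-a_b|/2$. Markov's inequality and independence give $\mathbb E\psi(Y_i)\le\omega(t)^q$.

For $f\in\mathcal P_J$, every nonconstant monomial of $f(t+\xi_i)$ is a product of noise coordinates from distinct blocks. It is centered and has $L^q$ norm at most one. Moreover, $f(Y_i)$ is independent of $\psi(Y_i)$. Hence

$$\mathbb E[\psi(Y_i)f(Y_i)]=f(t)\,\mathbb E\psi(Y_i),\qquad\|\psi(Y_i)f(Y_i)\|_{L^q}\le\omega(t)\|f\|_t\le N_{S^*}(f).\tag{S.5}$$

Let $Z(f)$ be the left side of (2) minus its expectation. The von Bahr–Esseen inequality gives $\|Z(f)\|_{L^q}\le4(\alpha n)^{-1/q'}N_{S^*}(f)$.

Apply Markov's inequality to an Auerbach basis of the normed space $(\mathcal P_J,N_{S^*})$. Its dimension and the number of pairs $(a,J)$ are bounded by constants, and $Z$ is linear. For $C_4$ large, with probability at least $1-\eta/5$,

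$$|Z(f)|\le C_4n^{-1/q'}N_{S^*}(f)\qquad\text{for all }a,\ J,\ f\in\mathcal P_J.\tag{S.6}$$

Since $\omega^q\le\omega$, (S.5) and (S.6) prove part (i).

For part (ii), assume (S.4) and (S.6), and let $|S|\le K-1$. We construct a triple $(a,J,f)$ that violates (2). Put $d=2K-2$. As $q>1$, we have $\delta\le1$ for large $n$.

**Step 1: a center missed by $S$.** Call $x$ *close* to $t_k$ if $\max_b|x_b-t_{kb}|<D$ and fewer than $r_0$ blocks have $|x_b-t_{kb}|\ge\delta$. By the separation hypothesis and the triangle inequality, no point is close to two centers. Some center $t_k$ therefore has no close point in $S$.

Translate so that $t_k=0$. Then $0\notin S$, and $\Omega=(S\cup S^*)\setminus\{0\}$ has at most $d$ points.

**Step 2: a gap between scales.** For $0\le j\le d+1$, put

$$r_j=r_0/(12\bar K^2)^j,\qquad\delta_j=\delta/(2d)^j.$$

Let $F_j$ be the set of $x\in\Omega$ that have $|x_b|\ge\delta_j$ in at least $r_j$ blocks. These sets increase with $j$, so $F_j=F_{j+1}$ for some $j\le d$. Fix this $j$ and write $F=F_j$.

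**Step 3: the test function.** Let $a$ be the anchor of $t_k=0$ from (S.4). Let $J$ be the union, over $x\in\Omega$, of $d$ blocks in which $|x_b|$ is largest. Thus $|J|\le d^2$.

Call a block *forbidden* if it lies in $J$, or if $|y_b|\ge\delta_{j+1}$ for some $y\in\Omega\setminus F$. Since $F=F_{j+1}$, at most $d^2+dr_{j+1}$ blocks are forbidden. Also,

$$r_j\ge3d^2r_{j+1}\ge d^2+dr_{j+1}+d.$$

We can therefore assign to the points $x\in F$ distinct blocks $b(x)$ that are not forbidden and have $|x_{b(x)}|\ge\delta_j$. Let $c(x)$ be a coordinate of that block at which $x$ is largest in magnitude, and define

$$f(y)=\prod_{x\in F}\Big(1-\frac{y_{c(x)}}{x_{c(x)}}\Big)\in\mathcal P_J.$$

On $\Omega\setminus F$, each factor lies within $1/(2d)$ of one. Consequently,

$$f(0)=1,\qquad f=0\ \text{on }F,\qquad0\le f\le2\ \text{on }\Omega\setminus F.\tag{S.7}$$

**Step 4: its norm.** For $y\in\Omega\cup\{0\}$, let $\Pi(y)$ be the product of $1+|y_b|$ over the $d$ largest blocks of $y$. Expanded at $y$, the factor of $f$ indexed by $x$ has absolute coefficient sum at most $2(1+|y_{b(x)}|)/\delta_j$. The blocks $b(x)$ are distinct, so $\|f\|_y\le(2/\delta_j)^d\,\Pi(y)$.

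Since $|a_b|\le R$, considering $|y_b|\le5R$ and $|y_b|>5R$ separately gives

$$\min\Big\{1,\frac{4R}{|y_b-a_b|}\Big\}\le\frac{6R}{1+|y_b|}.\tag{S.8}$$

By the choice of $J$, it follows that $\omega(y)\le(6R)^d/\Pi(y)$ for $y\in\Omega$. The same bound is trivial for $y=0$. The factors $\Pi(y)$ cancel, and

$$\max\{N_S(f),N_{S^*}(f)\}\le(12R/\delta_j)^d\le C\delta^{-d}=CD^{-d}n^{1/q'},\tag{S.9}$$

where $C$ does not depend on $D$.

**Step 5: the violation.** By (S.5) and (S.7), every summand on the left of (2) has nonnegative expectation. For $i\in\mathcal C_k$ the expectation is at least $1/2$, because $\psi(Y_i)=1$ whenever $\max_b|\xi_{ib}|\le R$. By (S.6) and (S.9), the left side of (2) is at least $\alpha/2-CC_4D^{-d}$.

For the right side, let $x\in S$. If $x\in F$, then $f(x)=0$. Otherwise $x\notin F_0$. Since $x$ is not close to $0$, its largest block then has $|x_b|\ge D$. That block lies in $J$, so (S.7) and (S.8) give $\omega(x)|f(x)|\le12R/D$.

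The right side of (2) is thus at most $12R/D+CC_4D^{-d}$. For a sufficiently large constant $D$, inequality (2) fails. $\square$

## S.6 Proof of Lemma S.4

**Embedding.** Let $g$ be standard normal, and put $\phi(x)=Me^{\mathrm igx/M}$. We view this as an element of complex $L^2$ with its real inner product. Then $\langle\phi(x),\phi(y)\rangle=M^2e^{-(x-y)^2/(2M^2)}$, which implies

$$\tfrac12\min\{(x-y)^2,M^2\}\le\|\phi(x)-\phi(y)\|^2\le2M^{2-q}|x-y|^q.\tag{S.10}$$

Since $|e^{\mathrm it}-1-\mathrm it|\le2|t|^q$, the noise is centered, and $\mathbb E|g|^{2q}\le3$, we also have

$$\|\mathbb E\phi(X_{ij})-\phi(\theta_{z_ij})\|\le4M^{1-q}.$$

Let $\Phi(x)=(\phi(x_j))_{j\le p}$, so that $H_{il}=\langle\Phi(X_i),\Phi(X_l)\rangle$. Write

$$W_i=\Phi(X_i)-\Phi(\theta_{z_i})=\bar W_i+\zeta_i,\qquad\bar W_i=\mathbb EW_i.$$

Put $w=2M^{2-q}$. The bounds above and the independence of the coordinates give, for every fixed $y$,

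$$\|\bar W_i\|\le4\tau,\qquad\mathbb E\langle\zeta_i,y\rangle^2\le w\|y\|^2,\qquad\mathbb E\|\zeta_i\|^2\le pw,\qquad w(1+\sqrt{p/n})\le2\tau^2.$$

**Cut norm.** Define

$$\Gamma=\max_{h,h'\in[-1,1]^n}\Big|\sum_{i\ne l}h_ih_l'\langle W_i,W_l\rangle\Big|.$$

We claim that $\mathbb E\Gamma\le Cn^2\tau^2$ for an absolute constant $C$. If $I$ is a uniformly random set of rows, then $\sum_{i\ne l}=4\,\mathbb E_I\sum_{i\in I,\,l\notin I}$. It therefore suffices to treat the sum over $I\times I^c$ for a fixed $I$.

Let $\varepsilon_i$ be independent signs and $\mathcal Y$ a fixed bounded set. Symmetrization and contraction (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12) give

$$\mathbb E\sup_{y\in\mathcal Y}\sum_{i\in I}|\langle\zeta_i,y\rangle|\le n\sqrt w\sup_{y\in\mathcal Y}\|y\|+4\,\mathbb E\sup_{y\in\mathcal Y}\Big|\Big\langle\sum_{i\in I}\varepsilon_i\zeta_i,y\Big\rangle\Big|.$$

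Taking $\mathcal Y$ to be the unit ball gives, for a sum over any fixed set of rows,

$$\mathbb E\max_h\Big\|\sum_ih_i\zeta_i\Big\|\le n\sqrt w+4\sqrt{npw}.\tag{S.11}$$

Taking $\mathcal Y=\{\sum_{l\notin I}h_l'y_l:|h'_l|\le1\}$ for fixed vectors $y_l$ gives

$$\mathbb E\max_{h,h'}\Big|\sum_{i\in I,\,l\notin I}h_ih_l'\langle\zeta_i,y_l\rangle\Big|\le n\sqrt w\max_{h'}\Big\|\sum_{l\notin I}h_l'y_l\Big\|+4\sqrt{nw}\sum_{l\notin I}\|y_l\|.\tag{S.12}$$

Now expand $\langle W_i,W_l\rangle$ into four terms. The term $\langle\bar W_i,\bar W_l\rangle$ contributes at most $16n^2\tau^2$. By (S.12), each mixed term contributes at most $20n^2\tau\sqrt w$. For $\langle\zeta_i,\zeta_l\rangle$, condition on $(\zeta_l)_{l\notin I}$ and apply (S.12), then (S.11). Its contribution is at most $n^2w(1+8\sqrt{p/n})$. All of these are $O(n^2\tau^2)$, which proves the claim.

For a fixed vector $\mu$, we also have $\mathbb E|\langle W_i,\mu\rangle|\le6\tau\|\mu\|$. By Markov's inequality we can choose $C_6$, independently of $C_5$, so that with probability at least $1-\eta$,

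$$\Gamma\le C_6n^2\tau^2,\qquad\sum_i|\langle W_i,\mu\rangle|\le C_6n\tau\|\mu\|\quad\text{for all }\mu=\Phi(\theta_k)-\Phi(\theta_l).$$

We work on this event.

**Null case.** Suppose that $h,h'$ sum to zero and have disjoint supports in one true cluster. The center cancels, so $h^THh'\le\Gamma$. Every true cluster is therefore homogeneous, and $K$ is accepted.

**Underfitting case.** Consider a partition into fewer than $K$ sets. Every cluster has at least $\alpha_0^2n$ rows in one of these sets, and two clusters $k\ne l$ must use the same set.

Put $s_*=\lfloor\alpha_0^2n/2\rfloor$. Inside that set, choose disjointly supported $h,h'$, each equal to $1$ on $s_*$ rows of $\mathcal C_k$, to $-1$ on $s_*$ rows of $\mathcal C_l$, and to $0$ elsewhere. With $\mu=\Phi(\theta_k)-\Phi(\theta_l)$,

$$h^THh'\ge s_*^2\|\mu\|^2-s_*C_6n\tau\|\mu\|-C_6n^2\tau^2.$$

This exceeds $C_6n^2\tau^2$ once $\|\mu\|^2\ge C_7\tau^2$, for a constant $C_7$ that does not depend on $C_5$. By (S.10), $\|\mu\|^2\ge\frac12\min\{\Delta^2,M^2\}$. It remains to check that $M^2$ and $\Delta^2$ are both at least $2C_7\tau^2$.

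Since $p_*(1+\sqrt{p/n})\le2p$ and $p_*^2\ge p$, we have

$$\tau^2\le(1+2C_5)\,pM^{2-2q},\qquad M^2\ge C_5^2\,pM^{2-2q}.$$

Choosing $C_5$ large ensures $M^2\ge2C_7\tau^2$. For this choice,

$$\tau\le C\sqrt p\,p_*^{-(1-1/q)}=Cp^{1/q-1/2}\max\{1,\sqrt{p/n}\}^{1-1/q}.$$

The separation assumed in the lemma, with a large enough constant, therefore gives $\Delta^2\ge2C_7\tau^2$. The chosen set is not homogeneous, so no order below $K$ is accepted. $\square$
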